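# Gated Linear Contextual Bandits Need Not Converge, Even on Realizable Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated Linear Contextual Bandits (GLCB) estimate rewards with a network in which every neuron learns online from its own loss. The published analysis asserts that the estimates converge almost surely, and derives sublinear pseudo-regret from this. We construct counterexamples. Take any network with at least two layers, trained with GLCB's $1/N$ step sizes, whose output gate cuts a central axis of the context cube at a point where no other hyperplane does. For each $\delta>0$ we give a two-armed Bernoulli problem that this network represents exactly, and learns exactly from either uniformly random or optimal actions. On this problem, for every exploration constant, GLCB almost surely has regret at least $cT$ at all horizons $T$ outside a set of upper logarithmic density at most $\delta$. Its estimates fail to converge with probability tending to one as the exploration constant grows. If uniform exploration is added at a fixed rate in $(0,1)$, the construction can be adapted so that they almost surely fail to converge. In both of these regimes, deleting the hidden layers restores convergence.

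## 1 Introduction

A contextual bandit algorithm trains its reward model on data that the model itself selects. Guarantees for supervised learning therefore need not survive when the model is put in charge of the actions. Sezener et al. [1] introduced GLCB, which combines a Gated Linear Network (GLN) [2] with a count-based bonus, and the same policy was later used with Gaussian GLNs [3]. They state that the reward estimates converge with probability one [1, Prop. 2, Thm. 3] and that the pseudo-regret against the limiting policy is $o(T)$ [1, Thm. 5]. They add that this policy is optimal in the realizable case. It is natural to ask what rate can replace $o(T)$, at least in that case.

One body of earlier work shows that learning from self-selected data can cycle when the model is wrong. This goes back at least to Nyarko [4]. Guo and Xu [5] give numerical examples in which misspecified contextual bandit algorithms do not converge. The closest result we know is due to Jehiel and Satpathy [6], who prove almost sure cycling for a learner that pools alternatives with different means into three classes. Oscillation also occurs in reinforcement learning [7], where the regression target itself moves with the policy.

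A second body of work concerns correct models and insufficient exploration. For finite model classes, Slivkins, Xu and Zuo [8] characterize when greedy least squares has linear regret. The failure is that, with positive probability, the learner settles on a wrong model that its own actions never refute.

In this paper we show that GLCB can fail with a correct model, a fixed target and ample exploration. A GLN can represent a reward function that its hidden neurons individually cannot. Those neurons keep nonzero residuals even when the output is exact, so they move whenever the policy changes. Their motion displaces the output, which changes the policy again. For networks of any width and any depth of at least two, under a mild condition on the output gate, we make this feedback strong enough that the optimal policy repels the learner. With the step sizes of [1], the regret is then almost surely not $o(T)$, whatever the exploration constant. For large exploration constants the estimates have no limit with high probability, which refutes [1, Prop. 2, Thm. 3].

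Avoidance of unstable equilibria by stochastic approximation is a classical subject [9, 10]. We need more than avoidance, namely a bound on the time spent near the optimal policy. We obtain it by tracking volume, an idea that comes from Liouville's theorem and has been used for learning in games [11].

## 2 Background

We use Algorithms 1 and 2 of [1], its Eq. (2) for pseudocounts, and the step sizes of its appendix. That appendix also lists a switching rate, which does not occur in either algorithm and is not modelled here.

**Gated Linear Networks.** Contexts lie in $[0,1]^d$. The network has layers of $K_1,\dots,K_L$ neurons, with $K_L=1$ and $U$ neurons in total. Let $\sigma$ be the sigmoid, let $h$ be $\sigma$ clipped to $[\varepsilon,1-\varepsilon]$, and let $\ell\ne0$ be the logit of the bias. The input $\phi$ of a neuron consists of $\ell$ and the logits of the previous layer's predictions. For the first layer, these predictions are the coordinates of the context.

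The gate of a neuron is the sign pattern of the context relative to finitely many fixed hyperplanes. It selects a weight vector $w$, and the neuron predicts $p=h(w\cdot\phi)$. Each arm has its own weights. If arm $a$ is played in round $t+1$ and pays $r$, each of its selected vectors in layer $i$ is updated by

$$w\leftarrow\operatorname{clip}_{-b}^{b}\Big[w+\frac{\eta_i}{1+\gamma N_t(a)}\,(r-p)\,\phi\Big].\tag{1}$$

Here $N_t(a)$ counts the plays of $a$ in the first $t$ rounds, and $\eta_1,\dots,\eta_L,\gamma>0$ are arbitrary. All weights in a layer start at a common value in $[-b,b]$. We assume $b\ge4$; the range suggested in [1] is $10<b<100$.

**The GLCB policy.** Write $\mathrm{GLN}^t_a(x)$ for the output of arm $a$'s network after $t$ rounds. Let $N_u$ count the past plays of $a$ at contexts with the same gate value as $x$ at neuron $u$, and let $N_{\max}=\max_uN_u$. In round $t+1$, GLCB maximizes the index

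$$\mathrm{GLN}_a^t(x)+C\sqrt{\frac{\log(t+1)}{\hat N}},\qquad \hat N=\frac{\sum_u t^{-N_u/N_{\max}}N_u}{\sum_u t^{-N_u/N_{\max}}},$$

where $C>0$ is the exploration constant. An unplayed arm has $\hat N=0$, a zero pseudocount gives an infinite bonus, and ties are broken by a fixed rule.

We also allow *forced exploration*: independently in each round, with probability $\zeta\in[0,1)$, a uniformly random arm is played instead. GLCB itself has $\zeta=0$. With mean rewards $Q(x,a)$, the regret is

$$R_T=\sum_{t\le T}\Big(\max_aQ(x_t,a)-Q(x_t,a_t)\Big).$$

**Private boundaries.** A *central axis* is a set $\{x:\varepsilon<x_j<1-\varepsilon,\ x_k=\tfrac12\text{ for }k\neq j\}$. The network has a *private boundary* if a hyperplane of the output gate crosses a central axis at a point lying on no other hyperplane of the network.

Any hyperplane at distance less than $(\frac12-\varepsilon)/\sqrt d$ from the centre of the cube crosses a central axis. Suppose the hyperplanes are drawn independently with continuously distributed offsets. Then, almost surely, any such crossing by the output gate is private. There is no restriction on the width or on the number of hyperplanes per gate.

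## 3 An Unstable Bandit Problem

Fix a network with $L\ge2$ and a private boundary, its step sizes, and $\zeta$.

**Contexts on a segment.** Parametrize a segment of the axis by $y\in[-1,1]$ through $\operatorname{logit}x_j=u_0+u_1y$. Here $y=0$ is the crossing point, and $u_1>0$ is small enough that the segment meets no other hyperplane. On the segment every hidden gate is constant, and the output gate records the *side* $s=\operatorname{sign}y$. The other coordinates have logit zero and play no role.

By induction on time, all neurons in a hidden layer have the same selected weights, and the weights attached to identical inputs remain equal. We therefore merge $K$ identical inputs $z$, each with weight $w_1$, into one input $\sqrt Kz$ with weight $\sqrt Kw_1$. Here $K=K_{i-1}$ in layer $i\ge2$, and $K=1$ in layer 1. Update (1) keeps its form, with $\phi=(\ell,\sqrt Kz)$ and with projection onto a rectangle.

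Each arm is thus described by $L+1$ two-dimensional *blocks*: one per hidden layer, and one output block per side. Let $\theta\in\mathbb R^D$, with $D=4(L+1)$, collect the blocks of the two arms $a\in\{0,1\}$. Before projection, the outcome $(y,a,r)$ changes $\theta$ by

$$F_a(\theta,y,r)/(1+\gamma N_t(a)),$$

where $F_a$ equals $\eta_i(r-p)\phi$ in each block of arm $a$ that is active at $y$, and zero elsewhere.

Let $N_t(a,s)$ count the plays of $a$ on side $s$. With $N_s=N_t(a,s)$ and $N=N_t(a)$, the pseudocount becomes

$$\hat N=N_s+(N-N_s)\frac{U-1}{U-1+t^{1-N_s/N}}.\tag{2}$$

**Rewards.** Rewards are Bernoulli with mean $Q(y,a)=\sigma(\lambda f_a(y))$, where

$$f_0(y)=2y,\qquad f_1(y)=2y+|y|-\tfrac12 .$$

Arm 1 is better when $|y|>\frac12$, and arm 0 is better when $|y|<\frac12$.

**Context distribution.** Contexts are i.i.d. The sides have probabilities $P_+=1-\nu$ and $P_-=\nu$. Define the *anchors*

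$$A_0=\{0<|y|\le\tfrac14\},\qquad A_1=\{\tfrac34\le|y|\le1\}.$$

On $A_a$, arm $a$ is better by a fixed margin. Put $q=1/16$ if $\zeta=0$, and $q=\zeta/16$ otherwise.

Given side $+$, the context is uniform on the anchors of that side. Given side $-$, it is uniform on the anchors of that side with probability $1-q$. The remaining mass $\nu q$ forms a *spike* at the decision boundary $y=-\frac12$, with density

$$\psi(y)=\frac{\nu q}{\omega}\Big(1-\frac{|y+\frac12|}{\omega}\Big)_+ .$$

We write $P$ for the resulting distribution. The parameters $\nu\le q$ and $\omega\le\frac18$ will be chosen in that order.

**Target weights.** Call an affine function $g$ *admissible* if its slope lies in $[1,3]$ and $|g|\le9$ on $[-1,1]$. Let $\theta_a[g]$ be the weights of arm $a$ for which every hidden block computes the logit $\lambda g$, and each output block computes $\lambda f_a$ on its side.

These weights are explicit. The first block is $O(\lambda)$, and later hidden blocks equal $(0,1/\sqrt K)$. On each side we have $f_a=vg+v'$, with $v\in[\frac13,3]$ and $v'$ bounded, and the output block is $(\lambda v'/\ell,\,v/\sqrt K)$.

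Fix $\lambda\le1$ so small that all these blocks are interior to their rectangles and $9\lambda<\operatorname{logit}(1-\varepsilon)$. The problem is then realizable. If the hidden layers are deleted, the output neuron alone represents $Q$ with weights $O(\lambda)$, and we require these to be interior as well. Finally, set

$$\theta^*=\big(\theta_0[2y],\ \theta_1[3y-\tfrac12]\big).$$

**Intuition.** Most data come from side $+$, so the hidden neurons of arm 1 approximately learn the line $3y-\frac12$. At the spike this line is about $-2$, whereas $f_1$ is about $-1$. The output neuron makes up the difference. Playing arm 1 on the spike nevertheless pushes the hidden neurons upwards. This raises the output, so arm 1 is played on more of the spike. The narrower the spike, the stronger the feedback.

## 4 Asymptotic Non-convergence

This section states the results in the order in which they are needed. All proofs are in the Appendix.

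Call the counts at time $t$ *balanced* if $N_t(a,s)\ge3qP_st$ for all $a,s$. The first lemma quantifies the feedback just described.

**Lemma 1 (positive feedback).** *There are $\rho,\kappa>0$, independent of $\nu,\omega,C$, such that the following hold whenever $\|\theta-\theta^*\|\le2\rho$ and $|B|\le\rho$.*

*(i) All blocks are interior and no prediction is clipped. On $A_a$, the estimate of arm $a$ exceeds that of the other arm by more than $\rho$.*

*(ii) On $[-\frac58,-\frac38]$, the function $\mathrm{GLN}_1-\mathrm{GLN}_0+B$ has negative derivative and exactly one zero $\vartheta(\theta,B)$. This zero is smooth in $(\theta,B)$, and $\vartheta(\theta^*,0)=-\frac12$.*

*(iii) Let $\Delta_a=\nabla_\theta\vartheta\cdot F_a(\theta,\vartheta,Q(\vartheta,a))$. For counts balanced at time $t$,*

$$\frac{\Delta_1}{1+\gamma N_t(1)}-\frac{\Delta_0}{1+\gamma N_t(0)}\ge\frac\kappa t .$$

The network learns this problem exactly if the policy settles down. Let $\pi_t(a|y)$ be the probability of playing $a$ at $y$ in round $t+1$, given the past.

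**Proposition 2 (settled policies learn).** *Under any rule for choosing actions, the following holds almost surely. If $\pi_t$ converges in $L^1(P)$ to a possibly random policy that plays each arm with positive probability on each side, then $\mathrm{GLN}_a^t\to Q(\cdot,a)$ uniformly on the segment for both arms.*

Even if the policy does not settle, balance keeps the weights near $\theta^*$. To control the noise, consider the following bounded sequences indexed by rounds:

- the regret of the round;
- for each $a,s$, the indicator that $a$ is played on side $s$;
- for each block, $I(p-r)\,w\cdot\phi$ and the two coordinates of $I(p-r)\phi$, where $I$ indicates that the block is updated.

Let $\tau$ be the least time such that, for every $t\ge\tau$, the sum of the first $t$ terms of each sequence is within $t^{2/3}$ of the sum of their conditional expectations. By the Azuma–Hoeffding inequality, $\Pr(\tau>t)\to0$ uniformly over all rules for choosing actions.

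**Lemma 3 (tracking).** *For sufficiently small $\nu$ there are integers $\Gamma,t_0$ such that, for every $\omega$ and every rule for choosing actions, the following holds. If $n/\Gamma\ge\max(\tau,t_0)$ and the counts are balanced throughout $[n/\Gamma,n]$, then $\|\theta_n-\theta^*\|\le\rho/2$.*

Fix such a $\nu$. Call a run *locked* if, for all large $t$, the counts are balanced and $\|\theta_t-\theta^*\|\le\rho/2$.

**Lemma 4 (lock-in).** *There is $c_0>0$ such that, for every $C$, almost surely either the run is locked or $R_T\ge c_0T$ for all large $T$. If $\zeta>0$, the run is almost surely locked. If $\zeta=0$, it is locked with probability tending to one as $C\to\infty$.*

Let $B_t$ be the bonus of arm 1 minus the bonus of arm 0 on side $-$. On a locked run the bonuses tend to zero, so the *threshold* $\vartheta_t=\vartheta(\theta_t,B_t)$ is eventually defined. The index then selects the optimal arm on the anchors. On the spike it selects arm 1 below $\vartheta_t$ and arm 0 above it. The key step is that the threshold is rarely near its optimal value.

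**Proposition 5 (repulsion).** *Let $\delta>0$. If $\omega$ is sufficiently small, then for every $C$, almost surely on locked runs,*

$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{\mathbf 1\{|\vartheta_t+\frac12|\le\omega/4\}}{t}\le\frac\delta4 .$$

We can now state the main result. The upper logarithmic density of $E\subseteq\mathbb N$ is $\limsup_n(\log n)^{-1}\sum_{T\in E,\,T\le n}1/T$.

**Theorem 6 (failure of GLCB).** *Fix a GLN as in Section 2 with $L\ge2$ and a private boundary, step sizes as in (1), $\zeta\in[0,1)$ and $\delta\in(0,\frac12)$. There are $c>0$ and a two-armed Bernoulli problem, with Lipschitz mean rewards and i.i.d. contexts of bounded density on a segment, such that:*

*(a) The network represents $Q$ exactly. Its estimates converge to $Q$ almost surely under every fixed policy that plays each arm with positive probability on each side. This includes the uniform policy and the optimal policy.*

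*(b) For every $C>0$, almost surely $R_T\ge cT$ for all $T$ outside a set of upper logarithmic density at most $\delta$.*

*(c) Consider the event that, for some arm $a$, the estimate $\mathrm{GLN}_a^t(x)$ has no limit on a set of contexts of positive probability. If $\zeta=0$, its probability tends to one as $C\to\infty$. If $\zeta>0$, its probability is one for every $C>0$.*

Part (b) is of interest for $\zeta=0$, since forced exploration has linear cost anyway. It also gives bounds that need no exceptional set.

**Corollary 7 (regret at all large horizons).** *On the problem of Theorem 6, for every $C>0$, almost surely $\limsup_TR_T/T\ge c$ and $R_T\ge cT^{1-2\delta}$ for all large $T$. Moreover, $\limsup_T\mathbb E R_T/T\ge c(1-\delta)$.*

Non-convergence is proved on locked runs, where every count grows linearly. The hypothesis of [1, Prop. 2] therefore holds on these runs. Its proof sketch appeals to convergence on i.i.d. data [2], but the contexts assigned to an arm are not i.i.d.

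Finally, the hidden layers are responsible for the instability.

**Proposition 8 (one neuron suffices).** *On the same problem, delete the hidden layers and feed the base predictions directly to the output neuron. If $\zeta=0$, then with probability tending to one as $C\to\infty$, the estimates converge to $Q$ and $R_T=o(T)$. If $\zeta>0$, the estimates converge to $Q$ almost surely for every $C>0$.*

## 5 Discussion

For the networks and step sizes considered here, GLCB admits no sublinear regret guarantee, even if one assumes that the network can both represent the rewards and learn them from optimal play. Neither a large bonus nor uniform exploration at a fixed rate below one guarantees convergence.

The result has limits. The problem depends on the network, and $c$ may be very small, so we do not contradict the benchmark results of [1]. We have not proved that $\liminf_TR_T/T>0$ when $\zeta=0$. For $\zeta=0$ and small $C$, we prove the regret bound but not that non-convergence has positive probability. Other step-size schedules are not covered.

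## Appendix A: Preliminary Estimates

The constants $M\ge1\ge m>0$ may change from line to line. They may depend on the network, the step sizes, the segment, $\lambda$ and $q$. They never depend on $\nu$, $\omega$, $C$ or the rule for choosing actions.

**Pseudocounts.** Equation (2) gives

$$N_s\le\hat N\le N,\qquad\text{and}\qquad \hat N\le N_s+U\sqrt t\ \text{ if }N_s\le N/2.\tag{3}$$

On the region $0<N_s\le N\le t$, the partial derivatives of (2) in $N_s$, $N$ and $t$ are $O(\log t)$. Hence, for a fixed problem and fixed $C$, uniformly over balanced counts, the bonuses tend to zero and one round changes them by

$$O(t^{-3/2}\log^{3/2}t)=o(1/t).\tag{4}$$

**A descent inequality.** Fix an arm $a$, an admissible $g$, and a block in layer $i$ with weights $w_t$. Let $w^*$ and $\phi^*(y)$ be its weights and input under $\theta_a[g]$. Define:

- $V_t=\|w_t-w^*\|^2$ and $\alpha_t=\eta_i/(1+\gamma N_t(a))$;
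- $e_t$, the distance of arm $a$'s blocks in lower layers from their targets;
- $\mu_t$, the measure $\pi_t(a|y)P(dy)$ restricted to contexts at which the block is active;
- $E_t(y)=(w_t-w^*)\cdot\phi^*(y)$.

The second coordinate of $\phi^*$ is affine in $y$, with slope bounded away from zero. So $E_t$ is affine, and its coefficient vector has norm at least $m\sqrt{V_t}$.

Projection does not increase the distance to $w^*$. Therefore

$$V_{t+1}\le V_t-2\alpha_tH_t+\xi_t,\qquad H_t=\int\big(h(w_t\cdot\phi)-Q\big)(w_t-w^*)\cdot\phi\,d\mu_t,\tag{5}$$

where $\xi_t=2\alpha_t\big(H_t-I(p-r)(w_t-w^*)\cdot\phi\big)+M\alpha_t^2$, with $I,p,r,\phi$ taken in round $t+1$.

Inputs are bounded and satisfy $\|\phi-\phi^*\|\le Me_t$. Also $(h(u)-h(u^*))(u-u^*)\ge m(u-u^*)^2$ for $|u^*|\le9\lambda$ and $u$ in any fixed bounded set. Writing $|\mu_t|$ for total mass, we get

$$H_t\ge m\int E_t^2\,d\mu_t-Me_t|\mu_t|+\int\big(h(w^*\cdot\phi^*)-Q\big)E_t\,d\mu_t.\tag{6}$$

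The last integral is zero for output blocks.

**Removing the noise.** The bracket in $\xi_t$ is a linear combination, with bounded coefficients, of the centred sequences that define $\tau$. Its partial sums are therefore at most $Mt^{2/3}$ in absolute value for $t\ge\tau$, simultaneously for all admissible $g$.

The steps $\alpha_t$ are nonincreasing. If $k\ge\tau$ and $\alpha_t=O(1/t)$ on $[k,n]$, summation by parts gives

$$\max_{k\le j<n}\Big|\sum_{t=j}^{n-1}\xi_t\Big|=O(k^{-1/3}).$$

Suppose in addition that $V_{t+1}\le(1-u_t)V_t+v_t+\xi_t$ with $u_t\in[0,1]$. With $\Pi_j=\prod_{t=j}^{n-1}(1-u_t)$, unrolling gives

$$V_n\le\Pi_kV_k+\sum_{t=k}^{n-1}\Pi_{t+1}v_t+O(k^{-1/3}).\tag{7}$$

Here we used that $\Pi_j$ increases to $\Pi_n=1$, so that $\sum_t\Pi_{t+1}\xi_t$ is a convex combination of tail sums. For balanced counts the implied constant is $M$.

## Appendix B: Proofs: Asymptotic Non-convergence

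### Proof of Lemma 1 (positive feedback)

At $\theta^*$ the estimates equal $Q$, so (i) follows by continuity.

On $[-\frac58,-\frac38]$, the derivative of $Q(\cdot,1)-Q(\cdot,0)$ is

$$\lambda\big(\sigma'(\lambda f_1)-2\sigma'(\lambda f_0)\big)\le\lambda\big(\tfrac14-2\sigma'(\tfrac54)\big)<0.$$

Continuity and the implicit function theorem give (ii).

For (iii), first take $(\theta,B)=(\theta^*,0)$, so that $\vartheta=-\frac12$. Both mean rewards there equal $\sigma(-\lambda)$. Every active block of arm 0 predicts this value, so $\Delta_0=0$. The active output block of arm 1 also predicts it, whereas the hidden blocks of arm 1 predict $\sigma(-2\lambda)$.

On side $-$ we have $f_1=\frac13(3y-\frac12)-\frac13$. Hence the gradient of $\mathrm{GLN}_1(-\frac12)$ in hidden block $i$ is $\frac13\sigma'(-\lambda)\phi_i$, where $\phi_i$ is that block's input. The $y$-derivative of $\mathrm{GLN}_1-\mathrm{GLN}_0$ there is $-\lambda\sigma'(-\lambda)$. The gradient of $\vartheta$ in that block is thus $\phi_i/(3\lambda)$, and

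$$\Delta_1=\frac{\sigma(-\lambda)-\sigma(-2\lambda)}{3\lambda}\sum_{i<L}\eta_i\|\phi_i\|^2>0 .$$

Balanced counts satisfy $3qt\le N_t(a)\le t$. Wherever $\Delta_1>0$, the left side of (iii) is therefore at least

$$\frac1t\Big(\frac{\Delta_1}{1+\gamma}-\frac{|\Delta_0|}{3q\gamma}\Big).$$

The bracket is continuous and is positive at $(\theta^*,0)$. Shrinking $\rho$ completes the proof. ∎

### Proof of Proposition 2 (settled policies learn)

Let $\pi$ be the limiting policy, fix $a$, and put $\mu(dy)=\pi(a|y)P(dy)$. We first find an admissible $g$ such that $\sigma(\lambda g)-Q(\cdot,a)$ is orthogonal in $L^2(\mu)$ to all affine functions. For $a=0$, take $g=f_0$.

For $a=1$, let $g$ minimize the $\mu$-expected logarithmic loss of $\sigma(\lambda g)$ over affine functions. The loss is coercive because $\mu$ has a density and $0<Q<1$. So a minimizer exists, and its first-order condition is the required orthogonality.

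The function $f_1-g$ is convex. Unless it takes the signs $+,-,+$ in that order on $[-1,1]$, some nonzero affine function has a nonnegative product with it everywhere on $[-1,1]$. Orthogonality would then force $f_1=g$ almost everywhere under $\mu$. This is impossible, since $\mu$ charges both sides and $f_1$ has different slopes on them. Hence $g$ meets $f_1$ at two points. Its slope therefore lies in $[1,3]$, and $|g|\le\frac52+6<9$.

Now use the target $\theta_a[g]$. Since $N_t(a)/t\to|\mu|>0$, the steps $\alpha_t$ are of order $1/t$. In (6), $\mu_t$ converges in total variation to a nonzero measure with a density. The first integral is therefore eventually at least a positive constant times $V_t$. The last integral is zero for output blocks, and tends to zero for hidden blocks by orthogonality.

By induction over layers we may assume $e_t\to0$. Then

$$V_{t+1}\le(1-c'/t)V_t+o(1/t)+\xi_t$$

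for some $c'>0$ depending on the run. In (7), let $n\to\infty$ and then $k\to\infty$ to obtain $V_t\to0$. Thus the weights of arm $a$ converge to $\theta_a[g]$, whose output is $Q(\cdot,a)$. ∎

### Proof of Lemma 3 (tracking)

Use the target $\theta^*$, and suppose the counts are balanced on $[k,n]$ with $k\ge\max(\tau,t_0)$. Consider a block of arm $a$. Let $s$ be its side if it is an output block, and let $s=+$ otherwise. Let $\bar\pi_t$ be the probability of playing $a$ in round $t+1$, given the past and given side $s$. Put $\chi_t=\mathbf 1\{\bar\pi_t\ge2q\}$.

If $\chi_t=1$, then $a$ is played on anchors with conditional probability at least $q$. The conditional density on the anchors is at most 2. An affine function with unit coefficient vector has absolute value below $u$ on a subset of $[-1,1]$ of length $O(u)$. These facts give

$$\int E_t^2\,d\mu_t\ge mP_s\chi_tV_t .$$

We also have $|\mu_t|\le2P_s$. For a hidden block, the last integrand in (6) vanishes on side $+$, so that integral is at least $-M\nu$. Since $m/t\le\alpha_t\le M/t$,

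$$V_{t+1}\le\Big(1-\frac{mP_s\chi_t}{t}\Big)V_t+\frac{MP_s(e_t+\nu)}{t}+\xi_t.\tag{8}$$

For $k\le j<n$, the definition of $\tau$ and summation by parts give

$$\sum_{t=j}^{n-1}\frac{P_s\bar\pi_t}{t}\ge\sum_{t=j}^{n-1}\frac{N_{t+1}(a,s)-N_t(a,s)}{t}-Mj^{-1/3}\ge\sum_{t=j+1}^{n-1}\frac{N_t(a,s)}{t(t-1)}-\frac{N_j(a,s)}{j}-Mj^{-1/3}.$$

Now use balance, the bound $N_j(a,s)\le P_sj+j^{2/3}$, and $\chi_t\ge\bar\pi_t-2q$. If $t_0$ is large in terms of $\nu$, we obtain

$$\sum_{t=j}^{n-1}\frac{\chi_t}t\ge q\log(n/j)-2.$$

The products in (7) therefore satisfy $\Pi_j\le e^2(j/n)^{mqP_s}$. Moreover,

$$\sum_{t<n}\frac{P_s}{t}\Big(\frac{t+1}{n}\Big)^{mqP_s}\le\frac2{mq},$$

a bound that does not depend on $\nu$. Hence

$$V_n\le M\Big((k/n)^{mq\nu}+\max_{k\le t<n}e_t+\nu+k^{-1/3}\Big).\tag{9}$$

Choose integers $\Gamma_1,t_0$ so that the first and last terms in the bracket are at most $\nu$ when $k=\lceil n/\Gamma_1\rceil\ge t_0$. In the first layer $e_t=0$. By induction, a block in layer $i$ is within $M\nu^{2^{-i}}$ of its target at time $n$, provided that $n/\Gamma_1^i\ge\max(\tau,t_0)$ and the counts are balanced on $[n/\Gamma_1^i,n]$. Take $\Gamma=\Gamma_1^L$. Then $\|\theta_n-\theta^*\|\le M\nu^{2^{-L}}$, which is at most $\rho/2$ for small $\nu$. ∎

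### Proof of Lemma 4 (lock-in)

Call the counts *well balanced* if $N_t(a,s)\ge4qP_st$ for all $a,s$, and recall that $4q\le\frac14$. We enlarge $t_0$ as needed, always independently of $C$. For $t\ge\tau$, the number of contexts on side $s$ is within $2t^{2/3}$ of $P_st$.

*Step 1: a neglected arm has the larger bonus.* Let $t\ge\max(\tau,t_0)$ and $N_t(a,s)<P_st/3$. If $s=-$, assume also that $N_t(a,+)\ge3qP_+t$. We claim that $a$ has the strictly smaller pseudocount on side $s$.

By (3), the other arm's pseudocount is at least $\frac23P_st-2t^{2/3}$. If $s=+$, the pseudocount of $a$ is at most $t/3+\nu t+2t^{2/3}$. If $s=-$, then $\nu\le q$ implies $N_t(a,-)\le N_t(a)/2$, so it is at most $\nu t/3+U\sqrt t$. Since $\nu\le\frac1{16}$, the claim follows for large $t_0$.

*Step 2: one well-balanced window locks the run.* Suppose $n/\Gamma\ge\max(\tau,t_0)$ and the counts are well balanced on $[n/\Gamma,n]$. Suppose that balance first fails afterwards at time $n'$, for the pair $(a,s)$. Let $j\in[n,n')$ be the last time with $N_j(a,s)\ge4qP_sj$.

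For $j<t<n'$, arm $a$ has the larger bonus on side $s$ by Step 1. It has the larger estimate on $A_a$ by Lemmas 3 and 1(i). Given side $s$, the set $A_a$ has probability at least $\frac{15}{32}$, and a forced round plays $a$ with probability $\frac12$. So round $t+1$ increments $N(a,s)$ with probability at least $\frac{15}{32}P_s\ge4qP_s$. Consequently

$$N_{n'}(a,s)\ge4qP_s(n'-1)-2(n')^{2/3}\ge3qP_sn',$$

a contradiction. Balance persists, and Lemma 3 shows that the run is locked.

*Step 3: unlocked runs have linear regret.* On an unlocked run, Step 2 shows that for every large $T$ there are $t\in[T/\Gamma,T]$ and $(a,s)$ with $N_t(a,s)<P_st/4$. By the strong law, at least $(\frac{15}{32}-o(1))P_st$ contexts have fallen in $A_a$ on side $s$ by then. So at least $\nu t/5$ anchors received the wrong arm. Each costs a fixed positive amount, giving $R_T\ge c_0T$.

*Step 4: forced exploration.* If $\zeta>0$, then $N_t(a,s)\ge8qP_st-t^{2/3}$ for $t\ge\tau$. The counts are eventually well balanced, so Step 2 applies.

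*Step 5: large $C$.* Let $\zeta=0$ and fix $k\ge t_0$. For any fixed horizon $n$ there are finitely many count configurations. So for large $C$, an arm with strictly smaller pseudocount is always played in rounds $2,\dots,n$.

Work on the event $\{\tau\le k\}$. For $t\in[k,n]$, let $j$ be the last time in $[k,t]$ with $N_j(a,+)\ge P_+j/3$, or $j=k$ if there is none. By Step 1, every context on side $+$ in rounds $j+2,\dots,t$ goes to arm $a$. Thus

$$N_t(a,+)\ge P_+(t-k-1)/3-4t^{2/3}.$$

This is at least $P_+t/4$ once $t\ge k'$, where $k'$ depends only on $k$ and $\nu$. From time $k'$ on, Step 1 applies to side $-$ as well. The same argument then gives well-balanced counts on $[k'',n]$, where $k''$ again depends only on $k$ and $\nu$.

Take $n=\Gamma k''$. By Step 2, for all large $C$ the run is locked on $\{\tau\le k\}$. Finally, $\Pr(\tau\le k)\to1$ as $k\to\infty$, uniformly in $C$. ∎

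### Proof of Proposition 5 (repulsion)

The state $S_t$, consisting of $\theta_t$ and the four counts, is a time-inhomogeneous Markov chain. Let $\mathcal G_t$ be the set of states with $\|\theta-\theta^*\|\le\rho$ whose counts are balanced and sum to $t$. Integrals $dS$ use Lebesgue measure for $\theta$ and counting measure for the counts.

Let $t_1\ge2$ be large; it may depend on all parameters. For $t\ge t_1$, the bonuses on $\mathcal G_t$ are at most $\rho$, and updates from $\mathcal G_t$ involve no clipping or projection. For each fixed outcome $(y,a,r)$ and fixed counts, the update of $\theta$ differs from the identity by at most $M/t$ in $C^1$ norm. It is therefore injective on the ball, has Lipschitz constant at most $1+M/t$, and has Jacobian determinant at least $(1+M/t)^{-1}$.

*Step 1: one round expands volume.* Push the measure $dS$ on $\mathcal G_t$ through one round. By change of variables, its density at $S'\in\mathcal G_{t+1}$ satisfies

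$$\mathcal L(S')\le\Big(1+\frac Mt\Big)\int\sum_{a,r}\Pr(r\mid y,a)\,\pi_t\big(a\mid y;S^{y,a,r}\big)\,P(dy).\tag{10}$$

Here $S^{y,a,r}$ is the unique state in $\mathcal G_t$ that the outcome $(y,a,r)$ sends to $S'$, and the policy is evaluated at that state. A term is zero if no such state exists.

Forced rounds contribute at most $\zeta$ to the integral. We bound the contribution of the index rule, omitting its factor $1-\zeta$. At an anchor, every state in $\mathcal G_t$ selects the same arm. The anchors thus contribute at most their total probability.

Now consider the spike. Let $\theta'$, $N'$ and $\vartheta'$ be the weights, counts and threshold at $S'$. By Taylor's theorem and (4), the threshold at $S^{y,a,r}$ is

$$\vartheta'-\frac{\nabla_\theta\vartheta\cdot F_a(\theta',y,r)}{1+\gamma N'(a)}+o(1/t),$$

uniformly in $S'$ and in the outcome. This is $\vartheta'+O(1/t)$. The choice at $S^{y,a,r}$ can therefore differ from the choice at $S'$ only when $|y-\vartheta'|=O(1/t)$. For such $y$, we may replace $y$ by $\vartheta'$ in the Lipschitz functions $F_a$, $\psi$ and $\Pr(r\mid y,a)$, at a cost of $o(1/t)$ in the integral.

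Since $F_a$ is affine in $r$, averaging over $r$ produces $\Delta_a$, evaluated at $S'$. Arm 1 is selected below the threshold and arm 0 above it. Their contributions from the spike are thus at most, respectively,

$$\int_{y<\vartheta'}\psi-\frac{\psi(\vartheta')\Delta_1}{1+\gamma N'(1)}+o(1/t),\qquad \int_{y>\vartheta'}\psi+\frac{\psi(\vartheta')\Delta_0}{1+\gamma N'(0)}+o(1/t).$$

Add all contributions and apply Lemma 1(iii). Increase $t_1$ until the error terms total at most $1/t$. With $\kappa'=(1-\zeta)\kappa$, this gives

$$\mathcal L(S')\le\exp\Big(\frac{M-\kappa'\psi(\vartheta')}{t+1}\Big).\tag{11}$$

The time $t_1$ depends on $\omega$ and $C$, but $M$ and $\kappa'$ do not. Fix $M$ from now on, large enough for both (11) and the Lipschitz bound above.

*Step 2: many rounds.* Fix $k\ge t_1$ and put $Y_T=\kappa'\sum_{t=k+1}^T\psi(\vartheta_t)/t$. Start from $dS$ on $\mathcal G_k$, discard paths that leave the sets $\mathcal G_t$, and weight the others by $e^{Y_T}$. By (11) and induction, the resulting measure on $\mathcal G_T$ has density at most $\prod_{t=k+1}^Te^{M/t}\le T^M$. There are at most $(T+1)^3$ count vectors, so

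$$\int_{\mathcal G_k}\mathbb E\Big[e^{Y_T}\mathbf 1\{S_t\in\mathcal G_t\text{ for }k\le t\le T\}\ \Big|\ S_k=S\Big]\,dS=O(T^{M+3}).\tag{12}$$

*Step 3: from an average over states to the actual run.* Let $\mathcal E_T$ be the event that the counts are balanced and $\|\theta_t-\theta^*\|\le\rho/2$ throughout $[k,T]$, and that

$$\sum_{t=k+1}^T\frac{\mathbf 1\{|\vartheta_t+\frac12|\le\omega/4\}}t\ge\frac\delta4\log T.$$

Condition on a state $S_k$ compatible with $\mathcal E_T$, and let $T$ be large. Start a *shadow run* with the same counts and with weights drawn uniformly from the ball of radius $T^{-M-4}$ around $\theta_k$. Give both runs the same contexts, potential rewards and forced actions.

Follow both runs until their actions differ, or until the actual run loses balance or leaves the ball of radius $\rho/2$. Until then their counts agree, and their weights differ by at most

$$T^{-M-4}\prod_{t=k}^{T-1}(1+M/t)\le T^{-4}.$$

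So the shadow lies in $\mathcal G_t$, and the two thresholds differ by $O(T^{-4})$. The actions can differ only if a spike context falls between the thresholds. As $\psi$ is bounded, the probability that this ends the comparison by time $T$ is $O(T^{-3})$.

Suppose $\mathcal E_T$ occurs and the actions agree up to time $T$. Whenever $|\vartheta_t+\frac12|\le\omega/4$, the shadow's threshold is within $\omega/2$ of $-\frac12$, where $\psi\ge\nu q/(2\omega)$. The shadow therefore stays in the sets $\mathcal G_t$ and has

$$Y_T\ge\frac{\kappa'\nu q\delta}{8\omega}\log T.$$

Its initial density is $O(T^{D(M+4)})$. Markov's inequality and (12) now give

$$\Pr(\mathcal E_T)=O(T^{-3})+O\big(T^{\,D(M+4)+M+3-\kappa'\nu q\delta/(8\omega)}\big).$$

Choose $\omega$ so that the last exponent is at most $-2$. This choice depends on neither $C$ nor $k$. By the Borel–Cantelli lemma, almost surely, for every $k\ge t_1$, only finitely many of the events $\mathcal E_T$ occur. A locked run satisfies the balance and distance conditions from some such $k$ onwards, which proves the claim. ∎

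### Proof of Theorem 6 (failure of GLCB)

Use the problem of Section 3, with $\nu$ from Lemma 3 and $\omega$ from Proposition 5.

*(a)* The weights $\theta^*$ represent $Q$. Convergence follows from Proposition 2.

*(b)* By Lemma 4 it suffices to treat locked runs. Call $t$ *close* if $|\vartheta_t+\frac12|\le\omega/4$, and let $Z(T)$ count the close times up to $T$. If a large $t$ is not close, the index selects the wrong arm throughout an interval of length $\omega/4$ adjacent to $-\frac12$. The conditional expected regret of round $t+1$ is then at least some $c_1>0$ that does not depend on $C$. Hence

$$R_T\ge c_1\big(T-Z(T)\big)-o(T).$$

Furthermore,

$$\sum_{T\le n}\frac{\mathbf 1\{Z(T)\ge T/2\}}T\le2\sum_{T\le n}\frac{Z(T)}{T^2}\le4\sum_{t\le n,\ t\text{ close}}\frac1t .$$

By Proposition 5, the set $\{T:Z(T)\ge T/2\}$ has upper logarithmic density at most $\delta$. For all large $T$ outside it, $R_T\ge c_1T/3$. Take $c=\min(c_0,c_1/3)$.

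*(c)* By Lemma 4 it suffices to prove non-convergence on almost every locked run. Suppose that, for each arm, the estimate converges at two distinct contexts on side $-$. By Lemma 1(i), the output logits are eventually affine on that side. Both estimates therefore converge uniformly there.

We have $B_t\to0$, and the derivative in Lemma 1(ii) is bounded away from zero by compactness. So $\vartheta_t$ converges. The policies then converge in $L^1(P)$, and the limit plays each arm with positive probability on each side. Proposition 2 shows that the estimates converge to $Q$, whence $\vartheta_t\to-\frac12$. This contradicts Proposition 5.

Thus the estimate of some arm converges at no more than one context on side $-$. ∎

### Proof of Corollary 7 (regret at all large horizons)

Call $T$ *costly* if $R_T\ge cT$. By Theorem 6(b), almost surely

$$\liminf_{n\to\infty}\frac1{\log n}\sum_{T\le n,\ T\text{ costly}}\frac1T\ge1-\delta .$$

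In particular there are infinitely many costly horizons. If $[n^{1-2\delta},n]$ contained none, the normalized sum at $n$ would be at most $1-2\delta+o(1)$. So for all large $n$ this interval contains one, and monotonicity gives $R_n\ge cn^{1-2\delta}$.

Fatou's lemma gives $\liminf_n(\log n)^{-1}\sum_{T\le n}\mathbb ER_T/T^2\ge c(1-\delta)$, which implies the last claim. ∎

### Proof of Proposition 8 (one neuron suffices)

Let $\theta^*$ now denote the weights with which the single neuron represents $Q$. Choose $\rho$ so that Lemma 1(i) holds for this network.

Every block is an output block with a fixed input. The terms $e_t$ and $\nu$ in (8) therefore disappear, and (9) becomes

$$V_n\le M\big((k/n)^{mq\nu}+k^{-1/3}\big).$$

This gives the conclusion of Lemma 3, with new $\Gamma$ and $t_0$, for the $\nu$ already chosen. It also shows that $\theta_t\to\theta^*$ on locked runs.

The proof of Lemma 4 uses only that conclusion, Lemma 1(i) and (3), so it applies unchanged. On locked runs the estimates converge uniformly to $Q$ and the bonuses vanish. For $\zeta=0$ the regret per round thus tends to zero, and $R_T=o(T)$. ∎
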